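# A Memoryless Krylov Method of Restart Length Two That Converges Almost Surely for Every Nonsingular Real Matrix, and Applications to Newton–Krylov Methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** Newton–GMRES and Newton–MINPERT can stagnate arbitrarily close to a regular solution if the Krylov dimension is smaller than the number $N$ of unknowns. We show that dimension two is nevertheless sufficient for convergence. We construct a randomized rule which takes each correction from the two-dimensional Krylov subspace of the current residual, has no problem-dependent parameter, and stores only the current iterate. In exact arithmetic it converges with probability one for every nonsingular real linear system and every initial guess. Near a solution of a nonlinear system at which the Jacobian is nonsingular and Hölder continuous, it converges with a probability that tends to one as the initial guess approaches the solution. A variant that stores five more scalars converges $r$-superlinearly in the same sense.

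With parameters fixed according to the spectral region and the conditioning of the eigenvectors, we obtain linear rates independent of $N$ for diagonalizable matrices. If the coefficients of a step may be reused, these rates approach the worst-case asymptotic factor of unrestarted GMRES. Restart length one, monotone rules, and continuous scale-invariant deterministic rules are shown to be insufficient. The constants are very large, so the results establish what is possible and do not provide a practical solver.

**Key words:** Nonlinear systems, inexact perturbed Newton methods, Newton–Krylov methods, restarted Krylov methods, stagnation, backward errors, randomized algorithms, logarithmic potentials.

## 1 Introduction

Let $F:\mathbb R^N\to\mathbb R^N$. We study the equation

$$F(y)=0 \tag{1}$$

under the usual conditions:

**(C1)** $F(y^*)=0$;

**(C2)** $F$ is differentiable near $y^*$ and $F'$ is continuous at $y^*$;

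**(C3)** $F'(y^*)$ is nonsingular.

A *Newton–Krylov method of length $m$* has the form

$$
\begin{aligned}
&\text{For } k=0,1,\dots\\
&\qquad A_k=F'(y_k)+\Delta_k,\qquad b_k=-F(y_k)+\delta_k,\\
&\qquad \text{choose } s_k\in\mathcal K_m(A_k,b_k)=\operatorname{span}\{b_k,A_kb_k,\dots,A_k^{m-1}b_k\},\\
&\qquad y_{k+1}=y_k+s_k ,
\end{aligned}
\tag{NK}
$$

where $\Delta_k$ and $\delta_k$ are perturbations. For affine $F$ and zero perturbations, (NK) is a restarted Krylov method for a linear system. We call the rule for choosing $s_k$ *memoryless* if it is the same for all $k$ and uses only $\|b_k\|$, the output of $m$ Arnoldi steps for $(A_k,b_k)$, and fresh random numbers.

Dembo, Eisenstat and Steihaug [1] proved local convergence of inexact Newton methods whose relative residuals stay below a constant less than one. Cătinaş [2] incorporated the perturbations $\Delta_k,\delta_k$ into this theory and examined three memoryless rules: GMRES [3], GMBACK [4] and MINPERT [5]. He showed that for $m<N$ the first and the third can stagnate arbitrarily close to $y^*$, while the second can increase the error.

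Convergence results for small $m$ rest on further properties of the matrix. Examples are a definite symmetric part [6], definiteness conditions on a low-degree polynomial in the matrix [7], and symmetry [8]. For unrestarted methods and diagonalizable matrices, the worst-case rate is described by potential theory on a set containing the spectrum [3], [9]. Sharp complexity bounds for GMRES and for backward error minimization were recently obtained in [10] and [11]. They require Krylov subspaces whose dimension grows with the difficulty of the problem.

Other methods leave the memoryless Krylov framework. Hybrid and adaptive Richardson methods store a polynomial or a set of eigenvalue estimates [12], [13]. Gradient methods with retards reuse old step lengths [14]. Random descent [15] needs no definiteness, but it searches along random directions of the whole space, and its rate deteriorates with $N$ even for the identity matrix.

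The examples of [2] thus leave a basic question. Is the failure caused by the small subspace, or by the way the correction is chosen in it? More precisely, is there a fixed $m$ and a memoryless rule of length $m$ that converges for every nonsingular Jacobian of every order?

We prove that there is such a rule with $m=2$ (Theorem 4.2), and that two is the least possible length. To our knowledge, no such rule was known for any fixed $m$. Most of its steps are random and make no attempt to reduce the residual. They drive the residual towards an invariant subspace of dimension at most two, where a Krylov step with a small backward error becomes available.

Section 2 defines the basic rule and analyzes its two kinds of steps. Section 3 gives convergence rates for linear systems. Section 4 treats the NK iterations, removes the parameter of the rule, and obtains superlinear convergence. Section 5 shows that three natural classes of rules cannot have these properties, and Section 6 contains concluding remarks.

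We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm, and $\|q\|_1$ for the sum of the moduli of the coefficients of a polynomial $q$. Arithmetic is exact apart from the stated perturbations. The random numbers drawn at a step are independent of everything that precedes them, including $A_k$ and $b_k$. An iteration that reaches an exact solution stays there. In Sections 2 and 3 the constants in $\mathcal O(\cdot)$ are absolute.

## 2 A Krylov Rule of Length Two

### 2.1 The rule

Let $t\ge t_0$, where $t_0$ is a sufficiently large absolute constant. Put

$$\varepsilon=t^{-24},\qquad \rho=\varepsilon^{17},\qquad T=\varepsilon^{-100},$$

and let $\nu$ be an integer with $1\le\nu\le tT$. We have not tried to optimize the exponents.

Given $A$ and $b$, a real polynomial $\varphi(z)=1-a_1z-a_2z^2$ determines the correction $s=a_1b+a_2Ab$, whose residual is $b-As=\varphi(A)b$. The rule $\mathrm K(t,\nu)$ chooses $\varphi$ by tossing a coin.

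**Random step** (probability $T/(T+1)$)

- Draw $\zeta$ uniformly from the complex unit disc and set $\varphi(z)=(1-\rho\zeta z)(1-\rho\bar\zeta z)$.

**Ritz step** (probability $1/(T+1)$)

- Start the Arnoldi process at $v_1=b/\|b\|$, so that $Av_1=h_{11}v_1+h_{21}v_2$.
- If $h_{21}\le\varepsilon$, let $q(z)=(z-h_{11})^2$. Otherwise let $q(z)=\det(zI-H_2)$, where $H_2=[v_1\ v_2]^{\mathsf T}A\,[v_1\ v_2]$.
- Set $\varphi=q/q(0)$ if $|q(0)|\ge\varepsilon$, and $\varphi=1$ otherwise.
- Use this $\varphi$ for $\nu$ consecutive steps, called a *block*, before tossing the coin again.

The rule $\mathrm K(t,1)$ is memoryless. For $\nu>1$, two coefficients and a counter are stored.

In Sections 2 and 3 the matrix $A\in\mathbb R^{N\times N}$ satisfies the following conditions.

**(H1)** $\|A\|\le1$.

**(H2)** For some $g\ge1/t$ there is a polynomial $P$ of degree $d\ge1$ such that $P(0)=1$ and $|P|\le e^{-gd}$ at all points within distance $1/t$ of the spectrum.

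**(H3)** Either $N\le t$, or $A$ is diagonalizable with an eigenvector matrix of condition number at most $e^t$.

Every nonsingular matrix with $\|A\|\le1$ satisfies these conditions for large $t$, with $P(z)=\det(I-zA^{-1})$. Condition (H2) implies $|\lambda|>1/t$ for every eigenvalue $\lambda$. It also implies $g\le\log t$, since

$$1=|P(0)|\le(t|\lambda|)^d\max_{|z-\lambda|\le1/t}|P(z)|.$$

We use (H3) only through the next lemma.

**Lemma 2.1.** *There are eigenvalues $\lambda_1,\dots,\lambda_J$, complex matrices $\Pi_1,\dots,\Pi_J$ which commute with $A$ and sum to $I$, and $\chi\ge1$, such that $J\chi\le e^{t^2}$ and*

$$\|f(A)\Pi_c\|\le\chi\max_{D_c}|f|,\qquad D_c=\{z:|z-\lambda_c|\le\varepsilon^5\}, \tag{2}$$

*for every entire function $f$ and every $c$.*

*Proof.* In the diagonalizable case, let the $\lambda_c$ be a maximal $\varepsilon^5$-separated subset of the spectrum. Assign each eigenvalue to a nearest $\lambda_c$ and take the corresponding spectral projections. Then $J\le9\varepsilon^{-10}$, and (2) holds with $\chi=e^t$.

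If $N\le t$, form the union of the open discs of radius $r=\varepsilon^5/(2N)$ about the eigenvalues. Each component has diameter at most $\varepsilon^5$ and boundary length at most $2\pi rN$. On its boundary,

$$\|(zI-A)^{-1}\|\le\frac{\|zI-A\|^{N-1}}{|\det(zI-A)|}\le(3/r)^N.$$

Choose one eigenvalue in each component and take the Riesz projections. Cauchy's formula gives (2) with $\chi=(3/r)^N$, and $J\chi\le t(6t^{121})^t\le e^{t^2}$. $\square$

We put $q_c(z)=(z-\lambda_c)(z-\bar\lambda_c)$. The *leading index* of a vector $v$ is the first $c$ that maximizes $\|\Pi_cv\|$. It satisfies $\|v\|\le J\|\Pi_cv\|$. We call $v$ *good* if

$$\|q_c(A)v\|\le15\varepsilon^3\|v\|$$

for its leading index $c$.

### 2.2 The random steps

We shall show that the random steps between two blocks usually produce a good vector. We need the following classical estimate.

**Lemma 2.2** (Landau; see [16, §3.9]). *Let $f$ be analytic in $|z|\le4$, with $|f(z)|<e^K|f(0)|$ there and $K>1$. Then for $|z|\le1$,*

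$$\frac{f'(z)}{f(z)}=\sum_\alpha\frac1{z-\alpha}+\mathcal O(K),$$

*where $\alpha$ runs through the zeros of $f$ with $|\alpha|\le2$.*

**Lemma 2.3.** *Let $G:\mathbb C\to\mathbb C^N\setminus\{0\}$ be entire, with $\|G(z)\|\le e^K\|G(0)\|$ for $|z|\le5$, where $K\ge1$. For $Y\ge2$, the set of $x\in[-1,1]$ with $\|G'(x)\|>Y\|G(x)\|$ has measure $\mathcal O(KY^{-1}\log Y)$.*

*Proof.* First let $f$ be as in Lemma 2.2. By Jensen's formula the sum there has $\mathcal O(K)$ terms. Remove from $[-1,1]$ the intervals $|x-\operatorname{Re}\alpha|<1/Y$, whose total length is $\mathcal O(K/Y)$. The integral of $|f'/f|$ over the rest is $\mathcal O(K\log Y)$. Hence $|f'|>Y|f|$ on a set of measure $\mathcal O(KY^{-1}\log Y)$.

Now take $f=w^{\mathsf T}G$, where $w$ is a standard complex Gaussian vector, and let $K_f=2+\log\max_{|z|\le4}|f(z)/f(0)|$. Cauchy's formula gives $\mathbb E\max_{|z|\le4}|f|\le5e^K\|G(0)\|$. Since $f(0)/\|G(0)\|$ is a standard complex Gaussian, $\mathbb EK_f=\mathcal O(K)$.

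If $\|G'(x)\|>Y\|G(x)\|$, then $|f'(x)|>Y|f(x)|$ with probability at least $1/2$, because $|f'(x)|/\|G'(x)\|$ and $|f(x)|/\|G(x)\|$ are exchangeable. Fubini's theorem completes the proof. $\square$

**Lemma 2.4.** *Let $r\ne0$ and $v(\xi)=\exp(\xi_1A+\xi_2A^2)r$. Let $Q\subset\mathbb R^2$ be a rectangle whose sides are parallel to the axes and have length at least $\varepsilon^{-16}$. For all $\xi\in Q$ outside a set of area at most $t^{-6}|Q|$, and for all $c$,*

$$\|\Pi_cv(\xi)\|\ge e^{-2t^2}\|v(\xi)\|\quad\Longrightarrow\quad\|q_c(A)v(\xi)\|\le2\varepsilon^3\|v(\xi)\|.$$

*Proof.* Put $R=\varepsilon^{-5}$ and $W(\xi)=\log\|v(\xi)\|$. By (H1), $W$ is 1-Lipschitz in each variable. Call $c$ *significant at $\xi$* if $\|\Pi_cv(\xi)\|\ge e^{-25R}\|v(\xi)\|$. The leading index is always significant. For $i=1,2$, let $d_i(\xi)$ be the diameter of the set of numbers $\operatorname{Re}(\lambda_c^i)$ with $c$ significant at $\xi$.

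*The significant eigenvalues usually lie near one conjugate pair.* Let $h=25\varepsilon^{-10}$. We have $\Pi_cv(\xi)=e^{\mp hA^i}\Pi_cv(\xi\pm he_i)$. For significant $c$, inequality (2) therefore gives

$$W(\xi\pm he_i)\ge W(\xi)\pm h\operatorname{Re}(\lambda_c^i)-3\varepsilon^5h-25R-t^2.$$

Add these inequalities for the two extreme significant indices. Since $t^2\le25R=\varepsilon^5h$, we get

$$W(\xi+he_i)+W(\xi-he_i)-2W(\xi)\ge h\,(d_i(\xi)-10\varepsilon^5).$$

The integral of the left side over a segment parallel to $e_i$ telescopes, and is at most $2h^2$ by the Lipschitz property. Hence the mean of $d_i$ over $Q$ is at most $10\varepsilon^5+2h\varepsilon^{16}\le11\varepsilon^5$. Call $\xi$ *localized* if $d_1(\xi),d_2(\xi)\le\varepsilon^4$. The points of $Q$ which are not localized have area at most $22\varepsilon|Q|$.

*Near a localized point, most vectors are almost annihilated by one quadratic.* Cover $Q$ by grid squares of side $R$ and total area at most $4|Q|$. Consider a square containing a localized point $\xi^0$. Choose $c_0$ significant at $\xi^0$ and put $q=q_{c_0}$.

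Since $|\lambda|^2=2(\operatorname{Re}\lambda)^2-\operatorname{Re}(\lambda^2)$, every $c$ significant at $\xi^0$ satisfies

$$\|q-q_c\|_1\le7\varepsilon^4,\qquad \max_{D_c}|q|\le8\varepsilon^4. \tag{3}$$

Every other $c$ satisfies, throughout the square,

$$\|\Pi_cv(\xi)\|\le e^{-21R}\|v(\xi)\|. \tag{4}$$

Fix $\xi$ in the square and set $G(z)=\exp(Rz\,q(A))v(\xi)$. From (2)–(4) and $\|q(A)\|\le4$ we obtain, for $|z|\le5$,

$$\|G(z)\|\le J\max\{\chi e^{40R\varepsilon^4},e^{-R}\}\|G(0)\|\le e^{41/\varepsilon}\|G(0)\|.$$

Moreover $G'=Rq(A)G$. For real $x$, the vector $G(x)$ is a positive multiple of $v(\xi+Rx\,\mathbf e)$, where $\mathbf e=(-2\operatorname{Re}\lambda_{c_0},1)$.

Apply Lemma 2.3 with $Y=R\varepsilon^3=\varepsilon^{-2}$ on each line of direction $\mathbf e$ that meets the square. The range $|x|\le1$ covers the intersection of the line with the square. The lines are parametrized by $\xi_1+2\xi_2\operatorname{Re}\lambda_{c_0}$, which ranges over an interval of length at most $3R$. Consequently

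$$\|q(A)v(\xi)\|\le\varepsilon^3\|v(\xi)\|$$

on the square, except on a set of area $\mathcal O(R^2\varepsilon\log(1/\varepsilon))$.

By (4), an index with $\|\Pi_cv(\xi)\|\ge e^{-2t^2}\|v(\xi)\|$ is significant at $\xi^0$, so (3) gives the asserted implication. The total exceptional area is $\mathcal O(\varepsilon\log(1/\varepsilon))|Q|\le t^{-6}|Q|$. $\square$

A *run* is the sequence of random steps made before the next Ritz step. Its length is geometrically distributed with mean $T$.

**Proposition 2.1.** *Apply the polynomials of a run, evaluated at $A$, to any fixed vector $r$. The resulting vector $v$ is good with probability $1-\mathcal O(t^{-2})$.*

*Proof.* We may assume $r\ne0$. Let $X_i$ be the sum of $\operatorname{Re}(\zeta^i)$ over the run. The product of the polynomials is

$$\exp\Big(-2\sum_{i\ge1}\rho^iX_iz^i/i\Big),\qquad |z|\le2. \tag{5}$$

Hence $v=e^Zv(\xi)$, where $\xi=(-2\rho X_1,-\rho^2X_2)$ and $Z$ is the part of the series with $i\ge3$, evaluated at $A$.

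Since $\mathbb E\zeta^i=0$, we have $\mathbb EX_i^2\le T$, and so $\mathbb E\|Z\|\le2\rho^3\sqrt T=2\varepsilon$. Thus, with probability $1-\mathcal O(t^{-2})$, the run has length at least $T/t^2$, $\|Z\|\le1$, and $|X_1|,|X_2|\le t\sqrt T$. The last condition confines $\xi$ to a rectangle to which Lemma 2.4 applies, because $\rho^2\sqrt T=\varepsilon^{-16}$.

The vector $(\operatorname{Re}\zeta,\operatorname{Re}(\zeta^2))$ has density $\pi^{-1}(x_1^2-x_2)^{-1/2}$ on a bounded region. This density lies in $L^{3/2}$, so its threefold convolution is bounded by Young's inequality. The local limit theorem [17, Th. 19.1] says that, for centered independent identically distributed vectors with nonsingular covariance and a bounded convolution power of the density, the densities of the normalized sums converge uniformly to the normal density.

Conditionally on any length at least $T/t^2$, the density of $(X_1,X_2)$ is therefore $\mathcal O(t^2/T)$. The exceptional set of Lemma 2.4 then has probability at most $\mathcal O(t^2/T)\cdot4t^2T\cdot t^{-6}=\mathcal O(t^{-2})$.

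Outside these events, let $c$ be the leading index of $v$. Then $\|\Pi_cv(\xi)\|\ge e^{-2}J^{-1}\|v(\xi)\|$. Lemma 2.4 gives $\|q_c(A)v\|\le2e^2\varepsilon^3\|v\|$, so $v$ is good. $\square$

### 2.3 The Ritz steps

Define $\ell(z)=\log\max\{|z|,t^{-5}\}$ and

$$S(c,c')=\ell(\lambda_c-\lambda_{c'})+\ell(\lambda_c-\bar\lambda_{c'}),\qquad\Gamma(c,c')=S(c,c')-2\log|\lambda_{c'}|.$$

The kernel $S$ is symmetric, and both kernels are $\mathcal O(\log t)$.

**Lemma 2.5.** *Let $\varphi$ be computed by a Ritz step from $(\tilde A,b)$, where $\|\tilde A\|\le2$ and $b\ne0$. The threshold $\varepsilon$ of the step may be replaced by any number in $[\varepsilon/2,2\varepsilon]$. Then $\|\varphi\|_1\le18/\varepsilon$. If moreover $\|q_{c'}(\tilde A)b\|\le\varepsilon^2\|b\|$, then*

$$\max_{D_c}\log|\varphi|\le\Gamma(c,c')+\mathcal O(t^{-2})\qquad\text{for all }c.$$

*Proof.* The roots of $q$ have modulus at most 2, which gives the first claim. For the second, we first show that $\|q-q_{c'}\|_1=\mathcal O(\sqrt\varepsilon)$.

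If $q(z)=(z-h_{11})^2$, then $\|q_{c'}(\tilde A)v_1-q_{c'}(h_{11})v_1\|=\mathcal O(\varepsilon)$. Hence $|h_{11}-\lambda_{c'}|^2=q_{c'}(h_{11})=\mathcal O(\varepsilon)$, as required.

In the other case, $q(\tilde A)v_1$ is orthogonal to $v_1$ and $v_2$. Write $q_{c'}-q=\alpha z+\beta$. The vector $(\alpha h_{11}+\beta)v_1+\alpha h_{21}v_2$ is then an orthogonal projection of $q_{c'}(\tilde A)v_1$, so its norm is at most $\varepsilon^2$. Since $h_{21}\ge\varepsilon/2$, both $\alpha$ and $\beta$ are $\mathcal O(\varepsilon)$.

Now $\sqrt\varepsilon=t^{-12}$ and $|\lambda_{c'}|>1/t$. Hence $q(0)=|\lambda_{c'}|^2(1+\mathcal O(t^{-10}))$, and $\varphi=q/q(0)$. On $D_c$ we have

$$|q|\le|q_{c'}(\lambda_c)|+\mathcal O(t^{-12})\le e^{S(c,c')}(1+\mathcal O(t^{-2})),$$

because $e^{S(c,c')}\ge\max\{|q_{c'}(\lambda_c)|,t^{-10}\}$. $\square$

**Remark 2.1.** In the first case, $1/h_{11}$ is the step length of GMBACK with $m=1$, whose backward error is $h_{21}$. In the second case, the correction solves $(\tilde A-h_{32}v_3v_2^{\mathsf T})s=b$, and $h_{21}h_{32}\le\varepsilon^2$. Thus a good residual admits a perturbed Newton step, in the sense of [2], with a perturbation of size $\mathcal O(\varepsilon)$. $\square$

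A Ritz step damps the leading part of the residual but may amplify the other parts. We show next that damping prevails over many steps. We use the following theorem.

**Theorem 2.1** (Beurling–Nevanlinna; see [18, §4.5]). *Let $V\le1$ be subharmonic in the unit disc, with $\inf_{|z|=r}V\le0$ for all $0\le r<1$. Then $V(z)\le\frac4\pi\arctan\sqrt{|z|}$.*

For a probability vector $\mu$ on $\{1,\dots,J\}$, put $U_\mu(c')=\sum_c\mu_c\Gamma(c,c')$.

**Lemma 2.6.** *For every $\mu$ there is an index $c'$ with $\mu_{c'}>0$ and $U_\mu(c')\le-2g+\mathcal O(t^{-2}\log t)$.*

*Proof.* Let

$$U(z)=\tfrac12\sum_c\mu_c\big[\ell(z-\lambda_c)+\ell(z-\bar\lambda_c)\big]-\log|z|.$$

Then $U_\mu(c')=2U(\lambda_{c'})$ and $U(\bar z)=U(z)$. The function $U$ is continuous and subharmonic on $\mathbb C\setminus\{0\}$, and it vanishes at infinity. Away from $0$, it is harmonic off the circles of radius $t^{-5}$ about the points $\lambda_c,\bar\lambda_c$ with $\mu_c>0$.

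Remove from the Riemann sphere the closed $1/t$-neighborhood of the spectrum, and let $\Omega$ be the component containing $\infty$. By (H2) and the maximum principle, $0\in\Omega$, and the Green function of $\Omega$ satisfies $g_\Omega(\cdot,\infty)\ge g+d^{-1}\log|P|$. By symmetry, $g_\Omega(\infty,0)\ge g$.

The function $U-g_\Omega(\cdot,0)$ is harmonic in $\Omega$, equals $U$ on $\partial\Omega$, and is at most $-g$ at infinity. Hence $U(z_0)\le-g$ at some $z_0\in\partial\Omega$. This point is at distance $1/t$ from the spectrum.

Fix $0<g'<g$. The component of $\{U<-g'\}$ containing $z_0$ is bounded, and its closure avoids $0$. By the minimum principle it contains a point $z_1$ of one of the circles. After conjugation if necessary, this circle has center $\lambda_{c'}$ with $\mu_{c'}>0$.

The component is connected, so it meets every circle about $z_1$ of radius less than $1/(2t)$. In the disc $|z-z_1|<1/(2t)$ we have $|z|\ge1/(3t)$, and therefore $U\le\log9t$. Apply Theorem 2.1 to $(U+g')/(g'+\log9t)$ on this disc. Since $|\lambda_{c'}-z_1|=t^{-5}$, we obtain

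$$U(\lambda_{c'})\le-g'+\mathcal O(t^{-2}\log t).$$

Take $g'=g-t^{-2}$. $\square$

**Proposition 2.2.** *Let $c_0,\dots,c_m$ be indices, let $w_0,\dots,w_m$ be real numbers, and let $\omega\ge\log t$. Suppose that*

$$w_j-w_i\le\omega+\sum_{l=i}^{j-1}\Gamma(c_j,c_l),\qquad0\le i\le j\le m. \tag{6}$$

*Then $w_m-w_0\le-2gm+\mathcal O\big((mt^{-2}+t^2\omega)\log t\big)$.*

*Proof.* Define

$$h_j(c)=\min_{0\le i\le j}\Big(w_i+\sum_{l=i}^{j-1}\Gamma(c,c_l)\Big).$$

Then

$$h_0\equiv w_0,\qquad h_j\le w_j,\qquad h_j(c_j)\ge w_j-\omega,\qquad h_{j+1}\le h_j+\Gamma(\cdot,c_j). \tag{7}$$

Let $\tau=t^2\omega$, and set

$$E(\mu)=\tfrac12\sum_{c,c'}\mu_c\mu_{c'}S(c,c')-2\sum_c\mu_c\log|\lambda_c|,\qquad\Phi(h)=\max_\mu\Big(\sum_c\mu_ch(c)+\tau E(\mu)\Big).$$

The maximum is over probability vectors. The functional $\Phi$ is monotone in $h$. Since $S$ is symmetric, $\partial E/\partial\mu_c=U_\mu(c)$ at every probability vector.

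Let $h=h_j+\Gamma(\cdot,c_j)$, and let $\mu$ attain $\Phi(h)$. Using the same $\mu$ as a competitor in $\Phi(h_j)$, we get

$$\Phi(h_{j+1})-\Phi(h_j)\le\Phi(h)-\Phi(h_j)\le U_\mu(c_j).$$

Take $c'$ from Lemma 2.6. Moving a little mass from $c'$ to $c_j$ cannot increase the maximized expression, so

$$h(c_j)+\tau U_\mu(c_j)\le h(c')+\tau U_\mu(c').$$

By (7), $h(c')-h(c_j)\le\omega+\mathcal O(\log t)$. Hence $U_\mu(c_j)\le-2g+\mathcal O(t^{-2}\log t)$.

Sum over $j$, and use $\Phi(h_0)\le w_0+\mathcal O(\tau\log t)$ and $\Phi(h_m)\ge w_m-\omega-\mathcal O(\tau\log t)$. $\square$

**Remark 2.2.** Placing each new root where the weighted polynomial is largest is the idea behind Leja points, and $\Phi$ is a weighted logarithmic energy; see [13], [19]. Singling out a maximizer by a random linear weight, as in Lemma 2.4, is the idea of the isolation lemma [20]. The repetition of a Rayleigh quotient step is familiar from [14]. $\square$

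## 3 Convergence Results for Linear Systems

Put

$$\gamma=\frac{2g\nu}{T+\nu},\qquad\kappa=\Big\lceil\frac{T(T+\nu)}{\varepsilon}\Big\rceil,\qquad B=\frac{20}\varepsilon,\qquad u=\exp(-t^a),$$

where $a$ is a sufficiently large absolute constant. The numbers $\kappa$, $B$ and $1/\gamma$ are bounded by fixed powers of $t$.

With the nonlinear case in mind, we allow perturbations from the outset. Let $\varphi_k$ be the polynomials produced by $\mathrm K(t,\nu)$ from data $(A_k,b_k)$, with any thresholds in $[\varepsilon/2,2\varepsilon]$. We consider vectors $f_k$ such that

$$\|A_k-A\|\le u,\qquad\|b_k-f_k\|\le u\|f_k\|,\qquad\|f_{k+1}-\varphi_k(A)f_k\|\le u\|f_k\|. \tag{8}$$

The residuals $f_k=b-Ax_k$ of the restarted method for $Ax=b$ satisfy (8) with zero left sides. In all cases $\|f_{k+1}\|\le B\|f_k\|$.

**Proposition 3.1.** *Assume* (H1)–(H3) *and* (8). *For every $k$, conditionally on the past,*

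$$\|f_{k+\kappa}\|\le\exp\big(-(1-t^{-1/2})\gamma\kappa\big)\|f_k\|$$

*with probability at least $1-e^{-t}$.*

*Proof.* We call these $\kappa$ steps a *window* and renumber them so that $k=0$. We may assume $f_0\ne0$.

*Reduction to a linear recursion.* Let $r_0=f_0$ and $r_{j+1}=\varphi_j(A)r_j$. Put $\beta=B^{-\kappa}e^{-\gamma\kappa-1}$. By induction and the choice of $a$,

$$\|f_j-r_j\|\le juB^j\|r_0\|\le\varepsilon^4\beta\|r_0\|,\qquad j\le\kappa.$$

It therefore suffices to prove

$$\log(\|r_\kappa\|/\|r_0\|)\le-(1-t^{-1/2})\gamma\kappa-1. \tag{9}$$

This is immediate if $\|r_j\|\le\beta\|r_0\|$ for some $j\le\kappa$. On all other sample paths,

$$\|b_j-r_j\|\le\varepsilon^3\|r_j\|,\qquad j<\kappa. \tag{10}$$

*Three probable events.* Let $n=\kappa/(T+\nu)$. Then $n\ge T/\varepsilon$ and $t\sqrt\kappa=\mathcal O(nt^{-10})$. By the maximal Azuma–Hoeffding inequality, the following hold together with probability $1-\mathcal O(e^{-t^2/2})\ge1-e^{-t}$.

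(i) For each $i\ge1$, all partial sums of $\operatorname{Re}(\zeta^i)$ over the random steps of the window have modulus at most $it\sqrt\kappa$.

(ii) For each $j\le\kappa$, the number of Ritz steps among the first $j$ coin tosses differs from $j/(T+1)$ by at most $t\sqrt\kappa$.

(iii) Among the first $\lceil2n\rceil$ runs, only $\mathcal O(nt^{-2})$ end at a vector $r_j$ that is not good.

For (iii) we use Proposition 2.1, conditionally on the past at the start of each run. From now on we fix a sample path satisfying (i)–(iii) and (10).

Let $m$ be the number of blocks contained entirely in the window. By (ii), the number of tosses in the window is $(T+1)(m+\mathcal O(nt^{-10}))$. The number of steps without a toss is $(\nu-1)m+\mathcal O(\nu)$. These two numbers add up to $\kappa$, so

$$m=n(1+\mathcal O(t^{-10})).$$

By (i) and (5), the product of the random polynomials between any two times in the window has modulus at most $e^{\sqrt\kappa}$ on $|z|\le2$. Its value at $A$ has norm at most $e^{\sqrt\kappa}$.

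*Application of Proposition 2.2.* Let $z_0,\dots,z_{m-1}$ be the vectors $r_j$ at the beginnings of the $m$ blocks, and let $z_m$ be the vector at the end of the last one. Let $c_l$ be the leading index of $z_l$, and let $\psi_l$ be the polynomial of block $l$.

If $z_l$ is good, then (8) and (10) imply the hypothesis of Lemma 2.5 with $c'=c_l$. If it is not, we still have $|\psi_l|\le4B$ on every $D_c$. Thus

$$\max_{D_c}\log|\psi_l|\le\Gamma(c,c_l)+\sigma_l\qquad\text{for all }c,$$

where $\sigma_l=\mathcal O(t^{-2})$ in the first case and $\sigma_l=\mathcal O(\log t)$ in the second. By (iii), $\sum_l\sigma_l=\mathcal O(nt^{-2}\log t)$.

For $i\le j$, the vector $z_j$ is obtained from $z_i$ by a single polynomial in $A$. Apply (2) to that polynomial and use $\|z_j\|\le J\|\Pi_{c_j}z_j\|$. This gives

$$\log\frac{\|z_j\|}{\|z_i\|}\le t^2+\sqrt\kappa+\nu\sum_{l=i}^{j-1}\big(\Gamma(c_j,c_l)+\sigma_l\big).$$

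So (6) holds with $w_j=\nu^{-1}\log\|z_j\|-\sum_{l<j}\sigma_l$ and $\omega=t^2+\sqrt\kappa$. Proposition 2.2 yields

$$\log(\|z_m\|/\|z_0\|)\le-2g\nu n+\mathcal O(\nu nt^{-2}\log t).$$

The steps before $z_0$ and after $z_m$ add at most $2\sqrt\kappa+2\nu\log B$, which is absorbed in the error term. Since $g\ge1/t$ and $2g\nu n=\gamma\kappa$, we obtain

$$\log(\|r_\kappa\|/\|r_0\|)\le-\gamma\kappa\,\big(1-\mathcal O(t^{-1}\log t)\big).$$

This implies (9). $\square$

**Theorem 3.1.** *Assume* (H1)–(H3) *and* (8), *and let $0<\eta<1$. With probability at least $1-\eta$,*

$$\|f_k\|\le(2/\eta)^{t^a}\exp\big(-(1-2t^{-1/2})\gamma k\big)\|f_0\|\qquad\text{for all }k\ge0. \tag{11}$$

*In particular, this holds for the residuals of $\mathrm K(t,\nu)$ applied to $Ax=b$ from any initial guess.*

*Proof.* Let $M_i$ be the number of failures of Proposition 3.1 in the first $i$ consecutive windows. Then $2^{M_i}(1+e^{-t})^{-i}$ is a nonnegative supermartingale. With probability at least $1-\eta$, it follows that

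$$M_i\le2ie^{-t}+\log_2(1/\eta)\qquad\text{for all }i.$$

Each failure, and the last incomplete window, adds at most $\kappa(\gamma+\log B)$ to the bound for $\log\|f_k\|$. This quantity is bounded by a fixed power of $t$. Since $2e^{-t}(\gamma+\log B)\le t^{-1/2}\gamma$, inequality (11) follows. $\square$

Thus the memoryless rule $\mathrm K(t,1)$ reduces the residual by a factor $\theta\in(0,1)$ in $t^{\mathcal O(1)}\log(2/(\eta\theta))$ steps. The dependence on the eigenvector condition number is polylogarithmic. For matrices with arbitrary Jordan structure, (H3) costs only a polynomial in $N$.

Let $\Lambda$ be a compact subset of the closed unit disc which is symmetric about the real axis. Its asymptotic convergence factor [9] is

$$\varrho(\Lambda)=\inf\Big\{\max_\Lambda|P|^{1/\deg P}:\ P(0)=1,\ \deg P\ge1\Big\}.$$

**Corollary 3.1.** *Let $\varrho(\Lambda)<\varrho<1$, and let $t$ be sufficiently large in terms of $\Lambda$ and $\varrho$. Let $A$ be a real diagonalizable matrix of any order, with $\|A\|\le1$, spectrum in $\Lambda$, and eigenvector condition number at most $e^t$. Then the residuals of $\mathrm K(t,\lfloor tT\rfloor)$ satisfy, with probability at least $1-\eta$,*

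$$\|f_k\|\le(2/\eta)^{t^a}\varrho^{2k}\|f_0\|\qquad\text{for all }k\ge0.$$

*Proof.* Choose $g$ with $\varrho(\Lambda)<e^{-g}<\varrho$, and choose $P$ with $\max_\Lambda|P|<e^{-g\deg P}$. By continuity, (H2) holds for large $t$. Moreover $(1-2t^{-1/2})\gamma\to2g$ as $t\to\infty$. $\square$

Each step costs two products with $A$, so the factor per product is $\varrho$. For a real normal matrix, the worst-case GMRES residual equals the min-max value on the spectrum [21]. Taking finite subsets of $\Lambda$ shows that even unrestarted GMRES has no factor below $\varrho(\Lambda)$ that is uniform over this class.

## 4 Applications to Newton–Krylov Methods

### 4.1 Fixed parameters

**Theorem 4.1.** *Assume* (C1)–(C3), *and suppose that $A=F'(y^*)$ satisfies* (H1)–(H3). *Use $\mathrm K(t,\nu)$ in* (NK), *with $\|\Delta_k\|\le u^2$ and $\|\delta_k\|\le u^2\|F(y_k)\|$. For every $\eta\in(0,1)$, if $y_0$ is sufficiently close to $y^*$, then with probability at least $1-\eta$ the iterates converge to $y^*$ and $f_k=-F(y_k)$ satisfies* (11).

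*Proof.* Choose a ball about $y^*$ on which $\|F'(y)-A\|\le u^2$ and $\|F(y)\|$ is comparable to $\|y-y^*\|$. In this ball $\|s_k\|=\mathcal O(B)\|f_k\|$. Hence there is $\beta>0$ such that a step from a point of the ball with $\|f_k\|\le\beta$ ends in the ball. For such a step the mean value inequality gives

$$\|f_{k+1}-\varphi_k(A)f_k\|=\mathcal O(Bu^2)\|f_k\|,$$

and (8) holds.

If $\|f_k\|$ ever exceeds $\beta$, continue the sequence from that point by the exact linear recursion. Theorem 3.1 applies to the resulting sequence. If $(2/\eta)^{t^a}\|f_0\|\le\beta$, then on the event (11) this continuation is never used. $\square$

After $F$ is scaled, the conditions on $A$ hold at every solution satisfying (C1)–(C3), provided $t$ is large enough. The next subsection removes the need to know the scale or $t$.

### 4.2 A memoryless rule without parameters

As is customary for forcing terms, we let the parameter depend on the size of the current residual. Put

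$$t(b)=t_0+\log\Big(1+\log\big(1+\big|\log\|b\|\big|\big)\Big).$$

**Rule U**

- Draw an integer $j\ge1$ with probability $2^{-j}$, and set $t=\max\{j,t(b_k)\}$.
- Let $s_k$ be the correction given by one step of $\mathrm K(t,1)$ for $(A_k/\sqrt t,\ b_k/\sqrt t)$.

This rule is memoryless and has length two. For nonlinear problems we use a condition of the type in [2, Cor. 3.1].

**(C4)** For some $p\in(0,1]$ and $C\ge0$, we have $\|F'(y)-F'(y^*)\|\le C\|y-y^*\|^p$ near $y^*$, and

$$\|\Delta_k\|\le C\|F(y_k)\|^p,\qquad\|\delta_k\|\le C\|F(y_k)\|^{1+p}.$$

**Theorem 4.2.** *Use Rule* U *in* (NK).

(a) *For every nonsingular real linear system and every initial guess, the unperturbed iterates converge to the solution with probability one.*

(b) *Under* (C1)–(C4), *the probability that the iterates converge to $y^*$ tends to one as $y_0\to y^*$.*

*Proof.* Constants may now depend on the problem. For large $t$, the matrix $A=F'(y^*)/\sqrt t$ satisfies (H1)–(H3) with

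$$g=\frac{\log t}{4N}. \tag{12}$$

Indeed, $P(z)=\det(I-zA^{-1})$ is $\mathcal O(t^{-1/2})$ within distance $1/t$ of the spectrum of $A$.

Write $L=-\log\|F(y)\|$. In case (b) we work in a fixed ball where $\|F(y)\|$ is comparable to $\|y-y^*\|$, and we set $L=0$ if a step leaves this ball. A step with a large parameter $t'$ then lowers $L$ by at most $\mathcal O(\log t')$. Let $L_*$ be a large constant.

*One window.* Start at a point with $L>L_*$. In case (a) we also allow $L<-L_*$. Let $t=t(b_k)$ at this point, so that $t=\log\log|L|+\mathcal O(1)$. Let $\kappa$ and $u$ correspond to this $t$ and to $\nu=1$.

Generate each coin toss by comparing a uniform random variable with the current value of $1/(T+1)$. Call a step *irregular* if $j>t(b_k)$, or if its coin differs from the one given by the initial $t$. End the window after $\kappa$ steps, after an irregular step, or when $L$ has increased by 1, whichever occurs first.

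Before the window ends, $L$ varies by at most a fixed power of $t$. Hence $t(b_k)$ varies by at most $t^{\mathcal O(1)}/|L|$. In case (b), the nonlinearity and the perturbations cause relative errors $\mathcal O(e^{-pL/2})$. Since $|L|$ is doubly exponential in $t$, all these quantities are below $u^2$ when $L_*$ is large.

An irregular step therefore occurs with probability at most $\kappa(2^{2-t}+u)\le e^{-t/2}$. The regular steps satisfy (8) for $A=F'(y^*)/\sqrt t$, with the scaled matrices as data. Here the small change in $\rho$ is absorbed in the third inequality of (8), and the thresholds stay in $[\varepsilon/2,2\varepsilon]$.

Complete the regular steps to $\kappa$ steps by the exact linear recursion, using the coins given by the initial $t$. By Proposition 3.1, $L$ increases by at least 1 in the window with probability at least $1-2e^{-t/2}$. Otherwise it falls by at most $\mathcal O(\kappa\log t+\log j)$, where $j$ is the last integer drawn. The successive windows therefore satisfy

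$$L_{i+1}\ge L_i+1-Y_i,\qquad Y_i\ge0,\qquad\mathbb E(Y_i^2\mid\text{past})\le\tfrac1{100}. \tag{13}$$

*Small residuals.* Let $\Psi(L)=1/\max\{L,L_*\}$. For $L>L_*$ and $Y\ge0$, the cases $Y\le L/2$ and $Y>L/2$ give

$$\Psi(L+1-Y)\le\frac1{L+1}+\frac{2Y+4Y^2}{L^2}.$$

By (13), as long as $L_i>L_*$,

$$\mathbb E(\Psi(L_{i+1})\mid\text{past})\le\Psi(L_i)-\frac1{4L_i^2}.$$

Stop the process when $L_i\le L_*$. By the supermartingale inequality, this happens with probability at most $L_*/L_0$. On the complementary event, $\sum_iL_i^{-2}<\infty$ almost surely, so $L_i\to\infty$. Inside a window $L$ falls by only $o(L_i)$. Hence $y_k\to y^*$ with probability at least $1-L_*/L_0$. This proves (b).

*Arbitrary residuals in the linear case.* By (13) and the strong law for martingales, an iteration started with $L<-L_*$ reaches $L\ge-L_*$ almost surely.

Now start with $-L_*\le L<2L_*$, and choose a large integer $j_1$. Apply Theorem 3.1 with $\eta=1/2$ to $\mathrm K(j_1,1)$ and the scaled system. It gives a number $k_1$, polynomial in $j_1$, such that this rule reaches $L\ge2L_*$ within $k_1$ steps with probability at least $1/2$. Until then $|L|$ is bounded by a polynomial in $j_1$, so $t(b_k)\le j_1$ if $j_1$ is large enough.

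With probability $2^{-j_1k_1}$, independently of its other random numbers, Rule U draws $j_1$ at each of the next $k_1$ steps. It then follows $\mathrm K(j_1,1)$ until $L\ge2L_*$. From such a point it converges with probability at least $1/2$.

The probability of convergence is thus at least $2^{-j_1k_1-2}$ from every initial guess. The iterates form a Markov chain, so Lévy's zero–one law shows that this probability equals one. $\square$

### 4.3 Superlinear convergence

We now allow a few scalars to be stored.

**Rule S**

- At the start of a window set $t=t(b_k)$ and $\nu=\lfloor tT\rfloor$.
- Make $\kappa$ steps of $\mathrm K(t,\nu)$ for the data $(A_k/\sqrt t,\ b_k/\sqrt t)$, and then start a new window.

Besides the iterate, this rule stores $t$, two coefficients and two counters.

**Theorem 4.3.** *Assume* (C1)–(C4) *and use Rule* S *in* (NK). *With a probability that tends to one as $y_0\to y^*$, the iterates converge $r$-superlinearly:*

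$$\lim_{k\to\infty}\|y_k-y^*\|^{1/k}=0.$$

*Proof.* We keep the notation of the previous proof. Let $t_i,\gamma_i,\kappa_i$ be the parameters of window $i$. If $L_i>L_*$, then (8) holds throughout that window. Proposition 3.1 gives

$$L_{i+1}\ge L_i+\tfrac12\gamma_i\kappa_i-Y_i,$$

with $Y_i$ as in (13) and $\gamma_i\kappa_i\ge2$. As before, with probability at least $1-L_*/L_0$ the process is never stopped and $L_i\to\infty$.

On this event $t_i\to\infty$, and (12) gives $\gamma_i\ge(\log t_i)/(4N)\to\infty$. The strong law for martingales gives $\sum_{l<i}Y_l=\mathcal O(i)$ almost surely. Therefore $L_i/k_i\to\infty$, where $k_i=\sum_{l<i}\kappa_l$.

The length of window $i$ and the possible fall of $L$ inside it are both $t_i^{\mathcal O(1)}=o(L_i)$. Hence $-k^{-1}\log\|F(y_k)\|\to\infty$. $\square$

## 5 Examples and Limitations

All the examples are linear, and the initial residual may be scaled freely. They therefore also exclude local convergence.

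**Example 5.1** (length one). Let $A$ be the rotation of $\mathbb R^2$ through a right angle. Then $\|r-\alpha Ar\|^2=(1+\alpha^2)\|r\|^2$ for every real $\alpha$. No real rule of length one converges, even with randomness and unlimited memory. $\square$

**Example 5.2** (monotone rules). Let $A=[e_2\ \dots\ e_N\ e_1]$ be the cyclic shift used in [2, Ex. 4.1], and let $m<N$. For $s\in\mathcal K_m(A,e_1)$ we have $\|e_1-As\|^2=1+\|s\|^2$. Thus every rule of length $m$ that never increases the residual norm stagnates.

On the other hand, $A$ satisfies (H1)–(H3) with $P(z)=1-z^N$, $g=1/N$ and $t=\max\{t_0,8N\}$. By Theorem 3.1, $\mathrm K(t,1)$ halves any residual in a number of steps polynomial in $N$, with probability at least $1/2$. $\square$

Giving up monotonicity is not enough by itself.

**Proposition 5.1.** *Let $A$ be the cyclic shift and $m<N$. Consider a deterministic iteration $r_{k+1}=\varphi_{r_k}(A)r_k$, where $\varphi_r$ is real, has degree at most $m$, and satisfies $\varphi_r(0)=1$. Suppose that its coefficients are continuous functions of the Gram matrix of $v,Av,\dots,A^mv$, where $v=r/\|r\|$. Then there is $r_0\ne0$ such that $\|r_k\|\ge\|r_0\|$ for all $k$.*

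*Proof.* Decompose $\mathbb R^N$ into the orthogonal invariant subspaces belonging to the conjugate classes $\{\omega_j,\bar\omega_j\}$ of $N$th roots of unity. Let $w_j$ be the squared norm of the $j$th component of $v$. The Gram matrix is a linear function of the probability vector $w$. Hence $\phi_j(w)=|\varphi_r(\omega_j)|^2$ is continuous in $w$.

Put $\bar\phi=\sum_jw_j\phi_j$. Following Nash [22], consider the continuous map of the simplex

$$w_j\mapsto\frac{w_j+(\phi_j-\bar\phi)^+}{1+\sum_i(\phi_i-\bar\phi)^+}.$$

By Brouwer's theorem it has a fixed point. Some $j$ with $w_j>0$ satisfies $\phi_j\le\bar\phi$, so the denominator equals 1 at this point. Hence $\phi_i\le\bar\phi$ for all $i$, with equality whenever $w_i>0$.

The mean of $\varphi_r$ over the $N$th roots of unity is 1, so $\bar\phi=\max_i\phi_i\ge1$. A residual with these weights keeps them at every step, and its squared norm is multiplied by $\bar\phi$. $\square$

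## 6 Conclusions

The stagnation exhibited in [2] is not forced by a short restart. A single memoryless randomized rule of length two converges almost surely for every nonsingular real linear system. Under (C1)–(C4) it also converges locally with probability tending to one. With a few stored scalars, two-dimensional subspaces yield $r$-superlinear local convergence, and they approach the worst-case asymptotic factor of unrestarted GMRES on the classes of Corollary 3.1. These methods fall outside the forcing-term theory of [1], since individual steps may increase the residual.

The exponents in Section 2 are far too large for computation. The bounds allow transient growth of size $\exp(t^{\mathcal O(1)})$, and they tolerate only perturbations of the reciprocal size. We have not established a rate for Rule U, and we make no claim about behavior in standard floating point arithmetic. It remains to be seen whether a memoryless rule can have moderate constants, and whether (H2) and (H3) can be replaced by a condition on a pseudospectrum.
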